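# The Complexity of Suboptimality Bounds for Partially Observable Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic shortest path problems with positive costs, Hansen showed that the suboptimality of a uniformly improvable value function is at most its Bellman residual times a bound $N$ on the expected number of stages. We ask how far this result can be improved under partial observability, when every transition costs at least 1 and the value function is a list of vectors with entries in $[0,N]$. For input size $L$ and accuracy $\eta\le 1$, the true suboptimality can be computed to within $\eta$ in time $L^{O(N^2\log L/\eta^2)}$, and the residual bound in time $L^{O(N^4\log L/\eta^2)}$. Our main result is that, under the Gap Exponential Time Hypothesis, both exponents are optimal up to an absolute constant factor. This holds for every fixed $\eta\le 1$ and every fixed, sufficiently large $N$, even with unit costs. When $N$ may grow polynomially with $L$, we also show that it is PSPACE-hard to tell whether the residual bound is almost exact or too large by a factor of almost $N$.

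## 1 Introduction

In a stochastic shortest path problem, a controller tries to reach a terminal state at minimum expected total cost [5]. When the state is only partially observable [20], an optimal policy is usually out of reach. A solver stops with an approximate value function, and a bound on its suboptimality is needed to know whether it stopped too soon.

Hansen [11] gives such a bound for problems with positive costs. If the value function is *uniformly improvable*, meaning that a dynamic programming update does not increase it anywhere, then its suboptimality is at most $N$ times its Bellman residual. The factor $N$ can be read off the value function, so the bound is available as soon as the residual is known.

Under partial observability, there are two reasons to look for something better. The residual is a maximum over all beliefs, and it is normally obtained from an exact update, which can take exponential time. One might hope to get a good enough bound much faster. The factor $N$ can also make the bound very loose, and one might hope to get a tighter one.

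This paper establishes limits on both kinds of improvement. At fixed $N$ and fixed accuracy, quasi-polynomial time suffices to compute either the residual bound or the true suboptimality (Section 3). Under the Gap Exponential Time Hypothesis, and for $N$ above an absolute constant, we prove matching lower bounds, including the dependence of the exponent on $N$ and on the accuracy (Section 4). They apply when the objective is simply to minimize expected time and the value function is the result of one update from the uniform random policy. Finally, for polynomially large $N$, we show that it is PSPACE-hard to compute a bound within a factor $N^{1-\kappa}$ of the true suboptimality, for any fixed $\kappa\in(0,1)$ (Section 5).

## 2 Background

We first review the model and the residual bound, and then the earlier work on complexity that is closest to ours.

### 2.1 Stochastic shortest path problem

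There is a finite set $S$ of nonterminal states, a terminal state $t$, a finite set $U$ of actions, and a finite set $Z$ of observations. Taking action $u$ in state $i$ has expected cost $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. If $j\in S$, the controller then observes $z$ with probability $p_z(j,u)$. A policy is *proper* if it reaches $t$ with probability 1 from every initial distribution.

**Assumption 1.** *The terminal state is absorbing and cost-free, the controller observes when it is reached, and a proper policy exists.*

**Assumption 2.** *Every transition out of a nonterminal state costs at least 1.*

Assumption 2 is a normalization of positive costs. We say that a problem has *unit costs* if all of these transitions cost exactly 1.

### 2.2 Dynamic programming

A *belief* is a probability distribution $b$ on $S$, written as a row vector. A finite set $\Gamma\subset\mathbb R^S$ represents the concave value function

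$$J(b)=\min_{\alpha\in\Gamma} b\cdot\alpha .$$

We use the same formula for unnormalized vectors $b\ge0$. Let $M_{u,z}$ be the $S\times S$ matrix with entries $p_{ij}(u)p_z(j,u)$. The dynamic programming operator $T$ is given by

$$Q(b,u)=\sum_{i\in S}b(i)g(i,u)+\sum_{z\in Z}J(bM_{u,z}),\qquad TJ(b)=\min_{u\in U}Q(b,u). \tag{1}$$

The function $TJ$ is again a minimum of linear functions, possibly exponentially many. Its value at any one belief can be computed in polynomial time. We write $J^*$ for the optimal value function, and call $J$ uniformly improvable if $TJ\le J$.

### 2.3 Suboptimality bounds

**Definition 1.** *An* instance *consists of a problem satisfying Assumptions 1 and 2, a positive integer $N$, and a finite set $\Gamma\subset[0,N]^S$ whose value function $J$ is uniformly improvable. All data are rational and listed explicitly, and $L$ denotes their total length in bits. The* residual *and the* suboptimality *of $J$ are*

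$$r(J)=\max_b\,[J(b)-TJ(b)],\qquad \Delta(J)=\sup_b\,[J(b)-J^*(b)].$$

By Assumption 2, a policy that costs at most $N$ takes at most $N$ stages on average. Hansen combines this observation with an inequality of Bertsekas. In our normalization, his result is the following.

**Theorem 1** (Hansen [11]). *For every instance, a greedy policy with respect to $J$ is proper and costs at most $J$. Moreover, $J^*\le TJ\le J$, and*

$$r(J)\le\Delta(J)\le N\,r(J). \tag{2}$$

We call $N\,r(J)$ the *residual bound*. The instances in our lower bounds all have unit costs and $N=\max_bJ(b)$, so that $N$ is exactly the factor given by Theorem 5 of [11]. Later work of Hansen [12] develops further inexpensive error bounds for value iteration.

### 2.4 Computational complexity

Littman, Cassandra and Kaelbling [15] show that the exact dynamic programming update is intractable in general. Their result does not address a fixed additive error. Planning from a given belief is PSPACE-hard when the horizon is part of the input [18], and it is also hard to approximate [16]. Chatterjee et al. [6] give approximation algorithms for undiscounted problems with positive costs. Golowich, Moitra and Rohatgi [10] give quasi-polynomial upper and lower bounds for planning with informative observations. Hardness results for planning from a given belief do not cover fixed $N$ and fixed accuracy, because that problem is then solvable in polynomial time (see Section 3).

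Our main result uses the following hypothesis [9, 17]. Logarithms are to base 2.

**Gap Exponential Time Hypothesis (Gap-ETH).** *There are constants $\delta_0,\lambda_0>0$ such that no algorithm running in time $O(2^{\lambda_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\delta_0m$ clauses.*

By the linear-size reduction of Papadimitriou and Yannakakis [19], we may assume, after changing the constants, that each variable occurs in at most $d$ clauses, for a constant $d\ge3$. We take $\delta_0\le1$ to be rational. The ordinary Exponential Time Hypothesis (ETH) [13], together with Dinur's PCP theorem [8], gives the same statement for time $O(2^{m/(\log m)^{C_0}})$, where $C_0$ is a constant.

Our reduction belongs to a line of quasi-polynomial lower bounds that includes those for free games [1] and signaling in zero-sum games [21]. We borrow the partition of a formula into blocks from Babichenko, Papadimitriou and Rubinstein [4]. The use of many linear tests to force a distribution to be nearly uniform goes back to Althöfer [2]. For free games with additive error $\epsilon$, the exponents in [1] grow as $1/\epsilon$ in the lower bound and $1/\epsilon^2$ in the upper bound. To avoid such a gap here, we let one guess stand for $K$ bits, with an advantage of order $1/\sqrt K$ on each. This is the majority encoding familiar from classical random access codes [3].

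## 3 Bounds from sparse beliefs

We begin with the upper bounds. Let $\mathcal B_k$ be the set of beliefs whose entries are multiples of $1/k$. It has at most $|S|^k$ elements. The next lemma uses a standard sampling argument [2, 14, 7]. The relevant feature is that its error term does not depend on the number of linear pieces of $F$.

**Lemma 1.** *For any continuous concave function $F$ on beliefs,*

$$\max_b\,[J(b)-F(b)]\le\max_{b\in\mathcal B_k}[J(b)-F(b)]+N\sqrt{\frac{\ln|\Gamma|}{2k}}.$$

*Proof.* Fix $b$, and let $\hat b\in\mathcal B_k$ be the empirical distribution of $k$ independent samples from $b$. By Jensen's inequality, $\mathbb E F(\hat b)\le F(b)$.

For $\alpha\in\Gamma$ and $\zeta>0$, Hoeffding's lemma gives $\mathbb E\exp(\zeta(b-\hat b)\cdot\alpha)\le\exp(\zeta^2N^2/8k)$. Therefore

$$J(b)-\mathbb EJ(\hat b)\le\mathbb E\max_{\alpha\in\Gamma}\,(b-\hat b)\cdot\alpha\le\inf_{\zeta>0}\left(\frac{\ln|\Gamma|}{\zeta}+\frac{\zeta N^2}{8k}\right)=N\sqrt{\frac{\ln|\Gamma|}{2k}}.$$

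Thus $J(b)-F(b)$ exceeds $\mathbb E[J(\hat b)-F(\hat b)]$ by at most this amount. $\square$

**Theorem 2.** *Given an instance and a rational $\eta\in(0,1]$, one can compute*

*(a) a number $B$ with $\Delta(J)\le B\le\Delta(J)+\eta$, in time $L^{O(N^2\log(2|\Gamma|)/\eta^2)}$;*

*(b) a number $B$ with $N r(J)\le B\le N r(J)+\eta$, in time $L^{O(N^4\log(2|\Gamma|)/\eta^2)}$.*

*Proof.* We may round $\eta$ down to a power of $1/2$.

For (a), let $H=\lceil2N^2/\eta\rceil$, and let $F=T^H0$ be the optimal $H$-stage cost. It is concave, and $F\le J^*\le N$. An optimal $H$-stage policy pays at least $H$ whenever it fails to terminate, so it fails to terminate with probability at most $N/H$. It can then be continued at expected cost at most $N$. Hence

$$F\le J^*\le F+N^2/H\le F+\eta/2. \tag{3}$$

Let $k=\lceil2N^2\log(2|\Gamma|)/\eta^2\rceil$ and $B=\max_{\mathcal B_k}(J-F)+\eta/2$. Lemma 1 and the first inequality in (3) give $B\ge\Delta(J)$. The rest of (3) gives $B\le\Delta(J)+\eta$. Each value of $F$ is computed exactly from a lookahead tree with at most $(|U||Z|)^H$ leaves, so the total time is $L^{O(k+H)}$.

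For (b), apply Lemma 1 with $F=TJ$ and $k=\lceil N^4\log(2|\Gamma|)/\eta^2\rceil$, and let $B=N\max_{\mathcal B_k}(J-TJ)+\eta$. $\square$

For fixed $N$ and $\eta$, Equation 3 determines the suboptimality at any *one* belief, to within $\eta$, in polynomial time. The logarithm in the exponents of Theorem 2 comes from asking for a bound that holds at every belief.

## 4 A matching lower bound

The proof strategy is to build a stopping problem in which the controller may take one observation before it stops. The function $J$ is the cost of stopping at once in the best way. It is optimal unless there is a belief at which the observation is worth its cost, and we arrange for such a belief to encode a solution of a constraint satisfaction problem.

The stop actions have two roles. Before the observation, they make stopping attractive at any belief that is spread unevenly over the constraint problem. After the observation, they serve as guesses. The same norm measures both effects, so whatever an uneven belief adds to the value of guessing is cancelled by what it adds to the value of stopping.

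### 4.1 Labeling problems

**Definition 2.** *A* labeling problem *is a bipartite multigraph $(V,E)$, with sides numbered 0 and 1, in which each vertex $v$ has a nonempty list $A_v$ of functions from its incident edges to $\{\pm1\}$. A* selection *chooses $a_v\in A_v$ for each $v$. It* violates *an edge $e$ with endpoints $v,v'$ if $a_v(e)\ne a_{v'}(e)$. The problem is* satisfiable *if some selection violates no edge, and* $\delta$-violated *if every selection violates at least $\delta|E|$ edges.*

Write $[n]=\{1,\dots,n\}$, and let $K$ be odd. A *$(K,G)$-schedule* is a partition of $E$ into matchings $E_1,\dots,E_R$ of exactly $KG$ edges each, with the edges of each matching indexed by pairs $(\gamma,\ell)\in[G]\times[K]$. We define

$$\rho=\frac{2KG}{|V|}\le1,\qquad\theta=2^{-(K-1)}\binom{K-1}{(K-1)/2}\ge\frac1{\sqrt{2K}}.$$

The last inequality is the standard estimate for the central binomial coefficient. For an array $x\in\mathbb R^{G\times K}$, and with $h$ uniform in $\{\pm1\}^K$, let

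$$f(x)=\sum_{\gamma=1}^G\mathbb E_h\left|\sum_{\ell=1}^Kh_\ell\,x_{\gamma\ell}\right|.$$

**Lemma 2.** *The function $f$ is a norm, and $f(x)\le f(x')$ if $|x_{\gamma\ell}|\le|x'_{\gamma\ell}|$ for all $\gamma,\ell$. If $x$ has $j$ entries equal to 0 and all others equal to $\pm1$, then*

$$f(x)\le\theta\,(KG-j/2),$$

*with equality when $j=0$.*

*Proof.* The norm properties are immediate. Since $f$ is convex and even in each entry separately, it is nondecreasing in the absolute value of each entry.

It suffices to prove the last claim for one row. Let $W_i=h_1+\dots+h_i$. Since $K$ is odd,

$$\mathbb E|W_K|=K\,\mathbb E[h_K\operatorname{sgn}W_K]=K\Pr(W_{K-1}=0)=K\theta.$$

Also, $\mathbb E|W_{i+1}|-\mathbb E|W_i|=\Pr(W_i=0)$, and this probability is at least $\theta$ for every even $i\le K-1$. At least $j/2$ of the integers $K-j,\dots,K-1$ are even. Thus $\mathbb E|W_{K-j}|\le\theta(K-j/2)$. $\square$

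### 4.2 Construction

Fix a labeling problem with a $(K,G)$-schedule, a rational $\delta\in(0,1]$, and an integer $N\ge7$. Let

$$\sigma=N/7,\qquad\tau=\rho\theta(1-\delta/2)\in[0,1].$$

All transitions have unit cost. There are three kinds of nonterminal state.

- A *prior state* $(v,a)$, for each $v\in V$ and $a\in A_v$.
- A *signal state* $(c,h,\gamma,w)$, for each $c\in[R]$, $h\in\{\pm1\}^K$, $\gamma\in[G]$ and $w\in\{\pm1\}$.
- A *waiting state* $\omega$.

On entering a signal state, the controller observes $(c,h)$. The other states emit a blank observation.

For $D\in[1,N]$, we say that an action *exits in time $D$* from a state if it moves to $\omega$ with probability $(D-1)/N$, and to $t$ otherwise. Every action exits from $\omega$ in time $N$. The expected time to termination from $\omega$ is therefore $N$, and exiting in time $D$ does have expected total cost $D$.

There is one *stop action* $u=(s,c,h,y)$ for each side $s\in\{0,1\}$, $c\in[R]$, $h\in\{\pm1\}^K$ and $y\in\{\pm1\}^G$. Let $\chi_u(v)=y_\gamma h_\ell$ if $v$ is the endpoint on side $s$ of edge $(\gamma,\ell)$ of $E_c$. Let $\chi_u(v)=0$ for all other vertices. The average $\bar\chi_u$ of $\chi_u$ over $V$ lies in $[-1/2,1/2]$. Action $u$ exits from each state $i$ in time $\alpha_u(i)$, where

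$$\begin{aligned}
\alpha_u(v,a)&=\sigma\,\big(4+2\chi_u(v)-2\bar\chi_u\big),\\
\alpha_u(c',h',\gamma,w)&=\sigma\,(4+\tau-y_\gamma w)-1,\\
\alpha_u(\omega)&=N.
\end{aligned}\tag{4}$$

All of these numbers lie in $[1,N]$.

There is one more action, *sense*. From a signal state, it exits in time $N$. From a prior state $(v,a)$, it draws $c$ and $h$ uniformly and independently. If $v$ is an endpoint of the edge $e$ with index $(\gamma,\ell)$ in $E_c$, it moves to $(c,h,\gamma,h_\ell\,a(e))$. If $E_c$ does not meet $v$, it moves to $(c,h,1,w)$ with $w$ a fair random sign.

Finally, let $\Gamma$ consist of the vectors $\alpha_u$. Then $J$ is the value function of the policy that takes a best stop action immediately.

**Lemma 3.** *The construction is an instance in which all policies are proper, $\max_bJ(b)=N$, and $J=TJ_0$, where $J_0$ is the value function of the uniform random policy. Moreover:*

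*(a) if the labeling problem is satisfiable, then $r(J)\ge N\rho\theta\delta/14$;*

*(b) if the labeling problem is $\delta$-violated, then $J=J^*$.*

*Proof.* After two stages the process is in $t$ or $\omega$, so all policies are proper. The maximum of $J$ is $N$, attained at $\omega$. For each stop action, Equation 1 gives $Q(b,u)=b\cdot\alpha_u$. Hence

$$TJ=\min\{J,\;Q(\cdot,\text{sense})\}\le J.$$

Next consider $TJ_0$. Since $J_0$ is linear and equals $N$ at $\omega$, each action contributes one vector to $TJ_0$, and stop action $u$ contributes $\alpha_u$. The average of the vectors $\alpha_u$ is $4\sigma$ at prior states and $\sigma(4+\tau)-1$ at signal states. Thus $J_0\ge\sigma(4+\tau)-1$ at signal states. The vector contributed by sense is therefore at least $4\sigma$ at prior states, and it equals $N$ elsewhere. It is at least the average of the $\alpha_u$ in every entry, so $TJ_0=J$.

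It remains to compare $J$ with $Q(\cdot,\text{sense})$. Suppose $b$ has restriction $b'$ to the prior states and mass $\beta$ elsewhere. Under sense, the two parts produce different observations, so $Q(b,\text{sense})=Q(b',\text{sense})+N\beta$. On the other hand, $J(b)\le J(b')+N\beta$. By homogeneity, it suffices to consider beliefs supported on prior states.

For such a belief $b$, let $m_v=\sum_ab(v,a)$ and $d_v=m_v-1/|V|$. For each matching $E_c$, we define three arrays. If $e$ is the edge of $E_c$ with index $(\gamma,\ell)$, and $v_s$ is its endpoint on side $s$, let

$$d^{c,s}_{\gamma\ell}=d_{v_s}\quad(s=0,1),\qquad x^c_{\gamma\ell}=\sum_{s=0}^1\;\sum_{a\in A_{v_s}}b(v_s,a)\,a(e).$$

*The cost of sensing.* The observation $(c,h)$ is uniform and independent of the prior state. Given this observation, the expectation of $y_\gamma w$ in the new state is $\sum_\gamma y_\gamma\sum_\ell h_\ell x^c_{\gamma\ell}$. The best $y$ matches the sign of each inner sum. By (1) and (4),

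$$Q(b,\text{sense})=\sigma\Big(4+\tau-\frac1R\sum_cf(x^c)\Big). \tag{5}$$

*The cost of stopping.* For $u=(s,c,h,y)$,

$$b\cdot\alpha_u=\sigma\Big(4+2\sum_vd_v\chi_u(v)\Big)=\sigma\Big(4+2\sum_\gamma y_\gamma\sum_\ell h_\ell\,d^{c,s}_{\gamma\ell}\Big). \tag{6}$$

Minimizing over $y$ and averaging over $h$ gives $J(b)\le\sigma(4-2f(d^{c,s}))$. Averaging next over $s$ and $c$ gives

$$J(b)\le\sigma(4-P),\qquad\text{where }P=\frac1R\sum_c\big[f(d^{c,0})+f(d^{c,1})\big]. \tag{7}$$

*Part (a).* Take a selection that violates no edge, and let $b$ be uniform on the states $(v,a_v)$. Every $d_v$ is zero, so $J(b)=4\sigma$ by (6). Every entry of $x^c$ is $\pm2/|V|$, so $f(x^c)=\rho\theta$ by Lemma 2. By (5),

$$r(J)\ge J(b)-Q(b,\text{sense})=\sigma(\rho\theta-\tau)=N\rho\theta\delta/14.$$

*Part (b).* Given $b$, draw a random selection by choosing $a_v=a$ with probability $b(v,a)/m_v$, and arbitrarily if $m_v=0$. Let $\xi^c$ be the random array whose entry for an edge $e\in E_c$ is $(a_{v_0}(e)+a_{v_1}(e))/2$. This entry is 0 if $e$ is violated and $\pm1$ otherwise. Since $m_v=1/|V|+d_v$,

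$$x^c_{\gamma\ell}=\frac2{|V|}\,\mathbb E\,\xi^c_{\gamma\ell}+d_{v_0}\,\mathbb E\,a_{v_0}(e)+d_{v_1}\,\mathbb E\,a_{v_1}(e).$$

The triangle inequality, Jensen's inequality and the monotonicity in Lemma 2 give

$$f(x^c)\le\frac2{|V|}\,\mathbb Ef(\xi^c)+f(d^{c,0})+f(d^{c,1}).$$

For every selection, the arrays $\xi^1,\dots,\xi^R$ contain at least $\delta RKG$ zeros in total. By Lemma 2, $\frac1R\sum_cf(\xi^c)\le\theta KG(1-\delta/2)$. It follows that $\frac1R\sum_cf(x^c)\le\tau+P$. Equations 5 and 7 now give

$$Q(b,\text{sense})\ge\sigma(4-P)\ge J(b).$$

Thus $r(J)=0$, and $J=J^*$ by Theorem 1. $\square$

**Example.** Take a single edge whose endpoints each have one labeling, with $K=G=R=\delta=1$ and $N=7$. A belief on the two prior states is a pair $(p,1-p)$, and $J=4-|2p-1|$. If the labelings disagree, sensing costs $4.5-|2p-1|$, so $J$ is optimal. If they agree, sensing costs $3.5$, and it improves on $J$ exactly when $1/4<p<3/4$. The improvement cannot be seen at either state alone.

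### 4.3 Running time

**Theorem 3.** *Under Gap-ETH, there are constants $\lambda>0$ and $N_0$ with the following property. For every fixed integer $N\ge N_0$ and every fixed rational $\eta\in(0,1]$, no algorithm running in time*

$$O\big(L^{\lambda N^2\log L/\eta^2}\big)$$

*distinguishes instances with $J=J^*$ from instances with $r(J)\ge2\eta$. This holds even if costs are unit, all policies are proper, and $J$ is obtained by one update from the value function of the uniform random policy.*

*Under ETH alone, the same holds for time $O(L^{\log L/(\log\log L)^C})$, for suitable constants $C$ and $N_0$.*

*Proof.* Let $\delta=\delta_0/(4d)$ and $N_0=\lceil40/\delta\rceil$. Let $K$ be the largest odd integer that is at most $(\delta N/40\eta)^2$. Since this quantity is at least 1,

$$\frac{\delta^2N^2}{4800\,\eta^2}\le K\le\frac{\delta^2N^2}{1600\,\eta^2}. \tag{8}$$

Take a 3-CNF formula with $m\ge4K$ clauses, in which each variable occurs at most $d$ times. Let $G=\lceil\sqrt{m/K}\rceil$ and $q=KG$, so that $\sqrt{mK}\le q\le m$.

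Divide the variables into $q$ blocks and the clauses into $q$ blocks, each with at most $\lceil3m/q\rceil$ members. The variable blocks and the clause blocks form the two sides of a multigraph. For each occurrence of a variable in a clause, add an edge between their blocks. All degrees are at most $R=d\lceil3m/q\rceil$. The two sides have equal size, so we can add dummy edges until the multigraph is $R$-regular. By König's theorem, it is then a union of $R$ disjoint perfect matchings. This gives a $(K,G)$-schedule with $\rho=1$ and $|E|=qR\le4dm$.

Read the sign on an edge as a truth value for its variable. A variable block lists all labelings that give equal signs to occurrences of the same variable. A clause block lists all labelings in which each of its clauses is satisfied by the signs on that clause's edges. Dummy edges are always labeled $+1$.

If the formula is satisfiable, so is the labeling problem. Suppose instead that every assignment falsifies at least $\delta_0m$ clauses. The variable side of any selection defines an assignment, and each clause that it falsifies has a violated edge. Since $\delta_0m\ge\delta|E|$, the labeling problem is $\delta$-violated.

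Apply Lemma 3. In the second case, $J=J^*$. In the first case, by (8),

$$r(J)\ge\frac{N\delta}{14\sqrt{2K}}\ge\frac{N\delta}{20\sqrt K}\ge2\eta.$$

We now bound the size of the instance. We have

$$|S|\le2q2^R+2RG2^K+1,\qquad|U|=2R2^{K+G}+1,\qquad|Z|=R2^K+1.$$

With $K$ and $N$ fixed, every number in the instance has $O(\log m)$ bits. Hence $\log L\le2R+G+O(\log m)$. Since $R\le4d\sqrt{m/K}$, $G\le2\sqrt{m/K}$ and $d\ge3$, for all large $m$ we have

$$\log L\le9d\sqrt{m/K}. \tag{9}$$

The instance can be written down in time $2^{O(\sqrt m)}$.

Let $\lambda=\lambda_0\delta^2/(400000\,d^2)$, which does not depend on $N$ or $\eta$. By (8) and (9),

$$\frac{\lambda N^2}{\eta^2}(\log L)^2\le\lambda\cdot\frac{4800K}{\delta^2}\cdot\frac{81d^2m}{K}\le\lambda_0m.$$

An algorithm with the stated running time would therefore contradict Gap-ETH.

For the statement under ETH, use the same reduction with the constants supplied by that hypothesis, and let $C=C_0+1$. By (9), the running time would be $2^{O(m/(\log m)^{C_0+1})}$, which is again a contradiction. $\square$

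### 4.4 Implications

**Corollary 1.** *Under Gap-ETH, for every fixed integer $N\ge N_0$ and rational $\eta\in(0,1]$, task (a) of Theorem 2 cannot be performed in time $O(L^{\lambda N^2\log L/\eta^2})$, and task (b) cannot be performed in time $O(L^{\lambda N^4\log L/\eta^2})$.*

*Proof.* In both tasks, $B\le\eta$ when $J=J^*$. In task (a), $B\ge2\eta$ when $r(J)\ge2\eta$. In task (b), $B\ge2\eta$ when $r(J)\ge2\eta/N$. Apply Theorem 3 with accuracies $\eta$ and $\eta/N$, respectively. $\square$

Since $|\Gamma|\le L$, both exponents in Theorem 2 are optimal up to an absolute constant factor under Gap-ETH.

The proof for task (a) asks very little of an algorithm. It applies to any method, whether or not it uses residuals, that never understates the suboptimality and that reports at most $\eta$ when given an exactly optimal value function. A method that meets this requirement by bounding the residual and multiplying by $N$ is subject to the larger exponent. Thus, under Gap-ETH and for large fixed $N$, the residual bound is strictly harder to evaluate to a given accuracy than the suboptimality it bounds.

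The same construction settles the exact problem. This consequence is close in spirit to the hardness of exact updates in [15].

**Corollary 2.** *Deciding whether an instance has $J=J^*$ is coNP-complete, even with unit costs and $N=7$.*

*Proof.* By (2), $J\ne J^*$ if and only if $r(J)>0$. A witness is an action together with a choice of one vector of $\Gamma$ for each observation. These determine a linear function through (1), and a linear program checks whether it lies strictly below $J$ at some belief.

For hardness, take any 3-CNF formula and form the labeling problem in the proof of Theorem 3, with one variable or clause per block and no dummy edges. Let each edge be its own matching, so that $K=G=1$, and let $\delta=1/|E|$. The instance has polynomial size. By Lemma 3, $J=J^*$ if and only if the formula is unsatisfiable. $\square$

## 5 The factor $N$

We next suppose that the residual is already known, and ask whether the bound can be tightened. By (2), the ratio $\Delta(J)/r(J)$ lies between 1 and $N$. We show that it is PSPACE-hard to determine even which end of this range it is near. Unlike Section 4, this section allows $N$ to grow with the input.

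We use the following consequence of Shamir's theorem [22]. Consider a CNF formula whose variables are set in a fixed order, some by a player and the rest by fair coins that the player sees. For every language in PSPACE, there is a polynomial-time map from strings $I$ to such formulas with two properties. If $I$ is in the language, the player can satisfy the formula with probability 1. Otherwise, the player can satisfy it with probability at most $2^{-|I|}$. To obtain the formula, take a public-coin protocol with perfect completeness and this error, and encode the verifier's final test by the Cook–Levin construction, with the auxiliary variables set last by the player.

The reduction checks the formula through a hidden random clause, as Papadimitriou and Tsitsiklis do [18]. It repeats this game, and rewards each win with a long run of stages in which the full residual is gained.

**Theorem 4.** *For every fixed $\kappa\in(0,1)$, it is PSPACE-hard to distinguish instances with*

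$$\Delta(J)\ge(1-\kappa)\,N\,r(J)$$

*from instances with*

$$\Delta(J)\le N^\kappa\,r(J).$$

*This holds for instances in which $r(J)>0$ is given, $N^\kappa<(1-\kappa)N$, and $N$ is polynomially bounded in $L$. The instances have unit costs and two actions, all policies are proper, and $J$ is the constant function $N$.*

*Proof.* Let the formula for $I$ have $m$ clauses and $n$ variables. By padding, assume $n\ge|I|$. Let

$$C=\lceil2/\kappa\rceil,\qquad D=C(n+2),\qquad\epsilon=\frac1{2mD},\qquad N=(2D)^C.$$

Then $N$ is polynomial in $|I|$ and in the size of the instance below. We may assume that $I$ is long enough that $2N\le2^{|I|}$ and $N^\kappa<(1-\kappa)N$.

The actions are 0 and 1. Each state and action has a *gain* $\phi$, and the transition goes to $t$ with probability $(1+\phi)/N$. Gains are zero unless stated otherwise. Until it terminates, the process moves through rounds of the following form.

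1. From a start state, a clause is drawn uniformly and a flag is cleared.
2. In the next $n$ stages, the variables are set in order, by the action or by a fair coin as appropriate. The flag is raised if a value satisfies the drawn clause.
3. Action 0 now returns to the start state. Action 1 *claims* and proceeds to step 4. Its gain is $-mD\epsilon=-1/2$ if the flag is clear.
4. There follow $D$ *bonus* stages, in which action 1 has gain $\epsilon$. The process then returns to the start state.

A state records the position in the round. In steps 2 and 3, it also records the clause, the flag and the most recent value. Everything is observed except the clause and the flag.

Every transition terminates with probability at least $1/(2N)$, so every policy is proper and takes at most $2N$ stages on average. The policy that always takes action 0 has value function $J\equiv N$. By (1), $Q(b,u)$ is $N$ minus the expected gain of $u$ at $b$. Hence $TJ\le J$ and $r(J)=\epsilon$.

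Under any policy $\pi$, with value function $J_\pi$, the probabilities of terminating at the successive stages sum to 1. Multiplying this identity by $N$ gives

$$J(b)-J_\pi(b)=\mathbb E_\pi[\text{total gain until termination}]. \tag{10}$$

Suppose $I$ is in the language. Start at the first bonus stage, take action 1 at all bonus stages, and in every round satisfy the formula and claim. No gain is negative. The stages form cycles of $D$ bonus stages followed by $n+2$ others. The probability of surviving to a stage is nonincreasing, so bonus stages account for at least a fraction $C/(C+1)$ of the expected number of stages. That number is at least $N/(1+\epsilon)$. Since $\epsilon\le1/C$, Equation 10 gives

$$\Delta(J)\ge\frac C{C+1}\cdot\frac{N\epsilon}{1+\epsilon}\ge(1-2/C)N\epsilon\ge(1-\kappa)N\,r(J).$$

Suppose $I$ is not in the language, and fix any initial belief and any policy. The total gain before the first visit to the start state is at most $D\epsilon$.

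Consider a round that begins at the start state, conditional on the past. Until step 3, neither the observations nor the termination probabilities depend on the drawn clause. The clause is therefore still uniform given the controller's information. If the assignment falsifies the formula, the flag is clear with probability at least $1/m$, and claiming has expected gain at most $-D\epsilon+D\epsilon=0$, including the bonus stages. The round reaches step 3 with a satisfying assignment with probability at most $2^{-|I|}$, and it then gains at most $D\epsilon$.

Each round thus has expected gain at most $2^{-|I|}D\epsilon$, and the expected number of rounds is at most $2N$. By (10),

$$\Delta(J)\le D\epsilon\,\big(1+2N\,2^{-|I|}\big)\le2D\epsilon\le N^\kappa\,r(J).\qquad\square$$

Applying Theorem 4 with $\kappa/2$ shows that it is PSPACE-hard to compute a number $B$ with $\Delta(J)\le B\le N^{1-\kappa}\Delta(J)$. Indeed, in the second case such a number is at most $N^{1-\kappa/2}r(J)$, which is less than $(1-\kappa/2)N r(J)$ for large $N$. By contrast, the residual bound achieves the factor $N$, and deciding whether it exceeds a given rational number is in NP, by the argument in Corollary 2.

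## 6 Conclusion

For partially observable stochastic shortest path problems with costs at least 1, we have determined the time needed to bound the suboptimality of an explicitly represented, uniformly improvable value function. Under Gap-ETH, for fixed accuracy $\eta\le1$ and fixed, sufficiently large $N$, the best exponent of the input size $L$ is of order $N^2\log L/\eta^2$ for the true suboptimality and $N^4\log L/\eta^2$ for the residual bound. When $N$ is polynomially large, improving the approximation factor of the residual bound from $N$ to $N^{1-\kappa}$ is PSPACE-hard.

These are worst-case results, and the algorithms of Section 3 serve to locate the limit and are not meant for practical use. The instances of Section 4 also have many states, actions and observations. It would be useful to know which restrictions on the model allow a bound that holds at every belief to be computed as cheaply as a bound at a single belief.
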